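# The exact approximation rate for nets in functional estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Döhler and Rüschendorf bounded the $L^q$-error of approximation by nets with $K$ components under a covering condition with exponent $2(D-1)$ and a Donsker condition. We show that under the same two conditions the optimal order, uniformly in $K$ and in $2\le q\le\infty$, is

$$K^{-\frac12-\frac1{q(D-1)}}\,\min\Big\{1,\frac{q}{1+\log K}\Big\}^{\frac12-\frac1q}.$$

One net attains this order for all $q$. The matching lower bound allows arbitrary coefficients. If the basis functions form a VC class, the exponent improves to $\frac12+\frac1{2(D-1)}$ for every finite $q$. For wavelet nets on $\mathbb R^d$ with a compactly supported Lipschitz generator we obtain the optimal exponent $\frac12+\frac1{\max(d,2)}$ in the sup-norm.

Keywords: neural nets; wavelet nets; Donsker classes; covering numbers; partial colouring

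## 1 Introduction

The bias of a net estimator is governed by the distance between the unknown function and the nets with $K$ components. For functions which are integrals of basis functions, random sampling bounds this distance by $O(K^{-1/2})$. See Barron (1993) for the $L^2$-norm and Yukich, Stinchcombe, and White (1995) for the sup-norm. Makovoz (1996) obtained faster rates by stratified sampling.

Döhler and Rüschendorf (2000, Theorem 2.1) applied these results to general nets. They assume that the basis functions have $L^2(\mu)$-covering numbers $O(t^{-2(D-1)})$ and that the dual class, in which argument and parameter change roles, is Donsker for every probability measure. Their $L^q(\mu)$-rate is

$$K^{-\frac12-\frac1{q^*(D-1)}},\tag{1}$$

where $q^*$ is $q$ rounded up to an even integer. Stratified sampling works in every space of type 2 (cf. Carl, Kyrezi, and Pajor (1999) and Siegel and Xu (2024)), and this allows one to replace $q^*$ by $\max(q,2)$. We regard that refinement as known. It is the best bound for finite $q$ that we know of under these assumptions.

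A second line of work bounds sup-norm errors by discrepancy methods. Matoušek (1995) treated set systems, and Ma, Siegel, and Xu (2022) and Siegel (2023) treated Heaviside and ReLU$^k$ nets. Mendelson (2011) connected discrepancy with the continuity of Gaussian processes. Reis and Rothvoss (2022) used partial colourings for sparse approximation in $\ell_p$.

In this paper the covering numbers of the basis and of the dual class are used together. For $2<q<\infty$ the Donsker condition then improves the type 2 bound by the factor $(\log K)^{-(1/2-1/q)}$ (Theorem 2.1). For each fixed function the error is of still smaller order (Theorem 2.5). Theorem 2.7 shows that no faster rate follows from the two assumptions, for any $1\le q\le\infty$. Under stronger assumptions, which hold in the usual examples, the gain is a power of $K$ (Theorem 2.2). Section 3 treats neural nets, radial basis function nets and wavelet nets.

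## 2 Optimal approximation rates by finite nets

Let $U\subset\mathbb R^d$ and $\Theta\subset\mathbb R^k$ be Borel sets, and let $\kappa(z,\vartheta)=\Psi(a_\vartheta(z))$ be a Borel function from $U\times\Theta$ to $[0,1]$. Every Borel function with values in $[0,1]$ has this form, with $\Psi$ the truncation to $[0,1]$. The basis and the dual class are

$$\mathcal F_0=\{\varphi_\vartheta=\kappa(\cdot,\vartheta);\ \vartheta\in\Theta\},\qquad \mathcal G=\{\psi_z=\kappa(z,\cdot);\ z\in U\}.$$

We approximate functions

$$f=\int_\Theta\varphi_\vartheta\,d\nu(\vartheta),\tag{2}$$

where $\nu$ is a signed measure of total variation $0<|\nu|<\infty$, by elements of

$$\mathcal Z_K=\Big\{\sum_{i=1}^K\beta_i\varphi_{\vartheta_i};\ \beta_i\in\mathbb R,\ \vartheta_i\in\Theta\Big\}.$$

The $\vartheta_i$ need not be distinct. Fix a probability measure $\mu$ on $U$. We write $\|\cdot\|_q$ for the norm of $L^q(\mu)$, $q<\infty$, and $\|\cdot\|_\infty$ for the supremum over $U$. Covering numbers $N(t,\cdot,\cdot)$ refer to closed balls with centres in the class.

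With $D>1$ and $V=2(D-1)$, the assumptions of Döhler and Rüschendorf are the following.

1. $N(t,\mathcal F_0,L^2(\mu))\le At^{-V}$ for $0<t\le1$.
2. $\mathcal G$ is $P$-Donsker for every probability measure $P$ on $\Theta$.

Put $L_K=1+\log K$ and

$$R_q(K)=K^{-\frac12-\frac2{qV}}\min\{1,q/L_K\}^{\frac12-\frac1q},\qquad 2\le q\le\infty.\tag{3}$$

For $1\le q<2$ let $R_q=R_2$. Positive constants $c,C$ may depend on $\kappa$ and on the constants in the assumptions. They never depend on $K$, $q$ or $\nu$.

**Theorem 2.1** *Assume conditions 1 and 2. For every $f$ as in (2) and every $K\in\mathbb N$ there is a net $g_K\in\mathcal Z_K$ with $\sum|\beta_i|\le|\nu|$ such that*

$$\|f-g_K\|_q\le C|\nu|\,R_q(K)\qquad\text{for all }1\le q\le\infty.\tag{4}$$

*If $D>2$, all $K$ coefficients can be taken in $\{-|\nu|/K,\ |\nu|/K\}$.*

Thus (3) joins the rate of Makovoz at $q=2$ to that of Yukich, Stinchcombe, and White at $q=\infty$. We also consider two stronger conditions.

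1′. Condition 1 holds, with the same $A$, for every probability measure on $U$.

2′. For some $W>0$, $N(t,\mathcal G,L^2(Q))\le At^{-W}$ for $0<t\le1$ and every finitely supported probability measure $Q$ on $\Theta$.

Condition 1′ holds if $\mathcal F_0$ is a VC class of index $D$. Condition 2′ implies condition 2 by the uniform entropy theorem, whose measurability requirement follows from the Borel parametrization. For these facts see van der Vaart and Wellner (1996, Theorems 2.6.7 and 2.5.2).

**Theorem 2.2** *In each of the following cases there is, for every $f$ as in (2) and every $K$, a net $g_K\in\mathcal Z_K$ with $\sum|\beta_i|\le|\nu|$ and the stated error.*

*a) Under conditions 1′ and 2,*

$$\|f-g_K\|_q\le C|\nu|\sqrt q\,K^{-\frac12-\frac1V}\qquad\text{for all }2\le q<\infty.\tag{5}$$

*b) Under conditions 1 and 2′,*

$$\|f-g_K\|_q\le C|\nu|\,K^{-\frac12-\frac2{qV}-\left(1-\frac2q\right)\frac1W}\qquad\text{for all }2\le q\le\infty.\tag{6}$$

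*For $q=\infty$ alone, condition 1 is not needed in b).*

For indicator functions, the exponent in (5) is that of the dual shatter function bound of Matoušek, Welzl, and Wernisch (1993). The endpoint $q=\infty$ of (6) is the real-valued form of the chaining argument of Matoušek (1995).

The two theorems are proved together, from two lemmas. The first is a variant of the entropy bound for universal Donsker classes in Dudley (1987). The $\xi_i$ are independent standard normal variables.

**Lemma 2.3** *Under condition 2,*

$$\Gamma:=\sup_{m}\ \sup_{\vartheta_1,\dots,\vartheta_m}\ m^{-1/2}\,E\sup_{z}\Big|\sum_{i=1}^m\xi_i\psi_z(\vartheta_i)\Big|<\infty .$$

*For every empirical measure $Q$ and every $n$, the class $\mathcal G$ is covered by $n$ balls of radius $CL_n^{-1/2}$ in $L^2(Q)$.*

**Proof:** For a discrete probability measure $Q$ put $X_Q(\psi)=\sum_\vartheta Q(\{\vartheta\})^{1/2}\xi_\vartheta\psi(\vartheta)$. If $\Gamma=\infty$, there are empirical measures $Q_j$ with $E\sup_{\mathcal G}|X_{Q_j}|\ge4^j$. Let $P=\sum_{j\ge1}2^{-j}Q_j$.

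The process $X_P$ has the finite-dimensional laws of $G_P(\psi)+\xi\int\psi\,dP$, where $G_P$ is the $P$-Brownian bridge and $\xi$ is independent of it. By condition 2, $G_P$ is a tight Gaussian element of $\ell^\infty(\mathcal G)$. Hence there is $B<\infty$ with $E\max_{\mathcal G'}|X_P|\le B$ for all finite $\mathcal G'\subset\mathcal G$. Since $Q_j\le2^jP$, the contraction principle gives $E\sup_{\mathcal G}|X_{Q_j}|\le2^{j/2}B$, a contradiction.

The second assertion follows from Sudakov's inequality $t\sqrt{\log N(t,\mathcal G,L^2(Q))}\le C\Gamma$. □

We use the following partial colouring result of Rothvoss (2017, Lemma 9). Here $\gamma_H$ is the standard Gaussian measure on a subspace $H$.

(PC) *There are absolute constants $c_0>0$ and $m_0$ with the following property. Let $m\ge m_0$, let $H\subset\mathbb R^m$ have codimension at most $c_0m$, and let $B\subset H$ be closed, convex and symmetric with $\gamma_H(B)\ge e^{-c_0m}$. Then for each $y\in(-1,1)^m$ there is $x\in B$ such that*

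$$y+x\in[-1,1]^m\quad\text{and}\quad\#\{i;\ |y_i+x_i|=1\}\ge c_0m.\tag{7}$$

We may assume $c_0m_0\ge4$. Let $\rho_q(K)$ denote the factor following $C|\nu|$ in (4), (5) or (6), according to the case considered, with $q\ge2$ in the corresponding range.

**Lemma 2.4** *Let $m\ge m_0$, $\vartheta_1,\dots,\vartheta_m\in\Theta$, $|b_i|\le b$ and $y\in(-1,1)^m$. In each of the three cases there is $x$ satisfying (7), $\sum x_i|b_i|=0$ and*

$$\Big\|\sum_{i=1}^mx_ib_i\varphi_{\vartheta_i}\Big\|_q\le C\,b\,m\,\rho_q(m)\qquad\text{for all }q.$$

**Proof:** By scaling let $b=m^{-1/2}$. Write $Tx=\sum x_ib_i\varphi_{\vartheta_i}$. We need $\|Tx\|_q\le C\sqrt m\,\rho_q(m)$.

Let $Q$ be the empirical measure of the $\vartheta_i$ and let $n=\lfloor c_0m/4\rfloor$. For a subspace $\mathcal E\subset L^2(Q)$ of dimension at most $2n$, to be chosen, put $r(z)=\operatorname{dist}_{L^2(Q)}(\psi_z,\mathcal E)$ and

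$$H=\Big\{x;\ \sum x_i|b_i|=0,\ \ \sum x_ib_ie(\vartheta_i)=0\text{ for all }e\in\mathcal E\Big\}.$$

The codimension of $H$ is at most $2n+1\le c_0m$. For $x\in H$, the value $Tx(z)=\sum x_ib_i\psi_z(\vartheta_i)$ does not change when an element of $\mathcal E$ is subtracted from $\psi_z$. So if $\zeta$ has law $\gamma_H$, then $T\zeta(z)$ is centred normal with variance at most $r(z)^2$. It follows that $E\|T\zeta\|_q^q\le q^{q/2}\|r\|_q^q$. By Markov's inequality the closed symmetric convex set

$$B_0=\{x\in H;\ \|Tx\|_q\le4\sqrt q\,\|r\|_q\text{ for }q=2,4,8,\dots\}$$

has measure at least $1-\sum_{j\ge1}4^{-2^j}\ge7/8$.

Condition 1 gives a Borel map $\pi:\Theta\to\Theta$ with at most $n$ values such that $\|\varphi_\vartheta-\varphi_{\pi(\vartheta)}\|_2\le\varepsilon:=(A/n)^{1/V}$. Let $\mathcal E_1$ be the space of functions of $\pi$. It has dimension at most $n$ and contains every $\psi_z\circ\pi$. By Fubini's theorem,

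$$\int\|\psi_z-\psi_z\circ\pi\|_{L^2(Q)}^2\,d\mu(z)\le\varepsilon^2.\tag{8}$$

Hence $\|r\|_2\le\varepsilon$ whenever $\mathcal E\supset\mathcal E_1$.

*Case (4).* Let $\mathcal E$ be spanned by $\mathcal E_1$ and the $n$ centres from Lemma 2.3. Then also $\|r\|_\infty\le\eta:=CL_m^{-1/2}$, so that $\|r\|_q\le\varepsilon^{2/q}\eta^{1-2/q}$. For $x\in B_0$, Hölder's inequality between consecutive powers of 2 gives

$$\|Tx\|_q\le4\sqrt{2q}\;\varepsilon^{2/q}\eta^{1-2/q},\qquad2\le q<\infty.$$

Since $\sqrt q\le2q^{1/2-1/q}$, this is the required bound for $q\le L_m$.

Jensen's inequality and the contraction principle give $E\|T\zeta\|_\infty\le\Gamma$. Thus $B=B_0\cap\{\|Tx\|_\infty\le4\Gamma\}$ has measure at least $5/8$. On $B$ the required bound also holds for $q\ge L_m$, because then $\sqrt m\,R_q(m)\ge e^{-2/V}$. Apply (PC) to $B$.

*Case (5).* Let $\mathcal S$ be the compact convex set of symmetric operators $S$ on $L^2(Q)$ with $0\preceq S\preceq I$ and $\operatorname{tr}S\le n$. By condition 1′, (8) is available for each finitely supported probability measure $\lambda$ on $U$, with $\pi$ depending on $\lambda$. The orthogonal projection onto the corresponding $\mathcal E_1$ belongs to $\mathcal S$. The minimax theorem therefore gives

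$$\min_{S\in\mathcal S}\sup_z\,\langle(I-S)\psi_z,\psi_z\rangle=\sup_\lambda\min_{S\in\mathcal S}\int\langle(I-S)\psi_z,\psi_z\rangle\,d\lambda(z)\le\varepsilon^2 .$$

Take a minimizer $S$, and let $\mathcal E$ be spanned by its eigenvectors with eigenvalue greater than $1/2$. Then $\dim\mathcal E\le2n$, and the projection onto $\mathcal E^\perp$ is at most $2(I-S)$. Hence $\|r\|_\infty\le\sqrt2\,\varepsilon$. Apply (PC) to $B_0$.

*Case (6).* For $j\ge0$ let $\mathcal N_j\subset\mathcal G$ be a $t_j$-cover in $L^2(Q)$ with at most $2^jn$ elements, where $t_j=(A/(2^jn))^{1/W}$. Let $\mathcal E$ be spanned by $\mathcal N_0$ and, if condition 1 is assumed, by $\mathcal E_1$. For $j\ge1$ and $v\in\mathcal N_j$ choose $v'\in\mathcal N_{j-1}$ within distance $t_{j-1}$. Let $B$ be the intersection of $B_0$ with all slabs

$$\Big|\sum x_ib_i(v-v')(\vartheta_i)\Big|\le2\sqrt j\,t_{j-1}.$$

A slab of level $j$ has measure at least $1-e^{-2j}\ge\exp(-2e^{-2j})$. By the Šidák–Khatri inequality (Rothvoss (2017, Lemma 5)), the intersection of a symmetric convex set and a symmetric slab has at least the product of their measures. So

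$$\gamma_H(B)\ge\tfrac78\exp\Big(-2n\sum_{j\ge1}2^je^{-2j}\Big)\ge\tfrac78e^{-n}\ge e^{-c_0m}.$$

The set $\bigcup_j\mathcal N_j$ is dense in $\mathcal G$. Telescoping down to $\mathcal N_0\subset\mathcal E$ gives, for $x\in B$,

$$\|Tx\|_\infty\le2\sum_{j\ge1}\sqrt j\,t_{j-1}\le Cm^{-1/W}.$$

Under condition 1 we also have $\|Tx\|_2\le Cm^{-1/V}$. Hölder's inequality covers the remaining $q$, and (PC) applies. □

**Proof of Theorems 2.1 and 2.2:** It suffices to treat $|\nu|=1$ and $q\ge2$. For $K<2m_0$ we may take $g_K=\varphi_\vartheta$, written as an average of $K$ equal terms. So let $K\ge2m_0$.

Donsker classes are Glivenko–Cantelli. Sampling from the positive and negative parts of $\nu$ thus shows that $f$ is a uniform limit of finite nets with $\sum|\beta_i|=1$. Since $\inf_q\rho_q(K)>0$, we may assume that $f$ is such a net.

We remove components successively, as in Siegel (2023). Suppose there are $N>K$ nonzero coefficients. The $m=\lceil N/2\rceil$ smallest in modulus satisfy $|\beta_i|\le1/m$. Apply Lemma 2.4 to them with $b_i=\beta_i$ and $y=0$. After replacing $x$ by $-x$ if necessary, at least $c_0m/2$ coordinates of $x$ equal $-1$. Replace these $m$ coefficients by $\beta_i(1+x_i)$. This preserves $\sum|\beta_i|$, leaves at most $(1-c_0/4)N$ components, and changes the net by at most $C\rho_q(m)$.

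Repeat until $N\le K$. The function $\sqrt m\,\rho_q(m)$ is nonincreasing and $N$ decreases geometrically. So the total error is at most $C\rho_q(\lceil K/2\rceil)\le C\rho_q(K)$. This proves (4), (5) and (6).

Now let $D>2$, that is $V>2$, in Theorem 2.1. Write the net just obtained as $K^{-1}\sum u_is_i\varphi_{\vartheta_i}$ with $s_i=\pm1$, $u_i\ge0$ and $\sum u_i=K$. It suffices to make all $u_i$ integers.

Suppose that $m$ of them are not integers, $m_0\le m\le K$. Apply Lemma 2.4 to these with $b_i=s_i/(2K)$ and $y_i=2(u_i-\lfloor u_i\rfloor)-1$, and replace $u_i$ by $u_i+x_i/2$. The $u_i$ stay nonnegative with sum $K$, and at most $(1-c_0)m$ remain nonintegral. The error is at most

$$C\frac mKR_q(m)\le C\Big(\frac mK\Big)^{\frac12-\frac1V}\Big(1+\log\frac Km\Big)^{\frac12}R_q(K).\tag{9}$$

Since $V>2$, the errors of all such steps sum to at most $CR_q(K)$. Once $m<m_0$, round the remaining $u_i$ up or down so that the sum stays $K$. This costs at most $m_0/K$, which is at most $CR_q(K)$ by inequality (9) with $m=1$. □

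For a fixed $f$ and a finite $q$, only one measure on $\Theta$ matters. Write $d\nu=|\nu|\,s\,dP_\nu$, with $P_\nu$ a probability measure and $s$ a function with values $\pm1$. The next inequality requires neither condition 1 nor condition 2.

**Theorem 2.5** *Let $\varepsilon,\eta>0$ satisfy $N(\varepsilon,\mathcal F_0,L^2(\mu))\le n$ and $N(\eta,\mathcal G,L^2(P_\nu))\le n$. For $K\ge12n$ and $2\le q<\infty$ there is $g\in\mathcal Z_K$ with $\sum|\beta_i|\le|\nu|$ and*

$$\|f-g\|_q\le C|\nu|\sqrt{\frac qK}\;\varepsilon^{2/q}\Big(\eta+\sqrt{\frac qK}\Big)^{1-2/q},\tag{10}$$

*where $C$ is an absolute constant. If condition 1 holds and $\mathcal G$ is $P_\nu$-Donsker, then for every fixed $2<q<\infty$ such nets achieve the error $o(R_q(K))$.*

The proof uses a form of the rounding theorem of Bansal (2019). We derive it by a second-variation argument of the kind used by Pesenti and Vladu (2023) and Friedland (2026).

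**Lemma 2.6** *Let $x^0\in[0,1]^N$, let $H\subset\mathbb R^N$ have codimension at most $\ell$, and let $\tau$ be a probability measure on $[-\frac14,\frac14]^N$. There is $x\in(x^0+H)\cap[0,1]^N$ with at most $2\ell$ coordinates in $(0,1)$ such that*

$$\int e^{\langle u,x-x^0\rangle}d\tau(u)\le\int e^{4\sum_iu_i^2x_i^0}\,d\tau(u).$$

**Proof:** Put $\Lambda_u(x)=\langle u,x-x^0\rangle+4\sum u_i^2x_i(1-x_i)$. For $t>0$ let $x$ minimize

$$F(x)=\int e^{\Lambda_u(x)}d\tau(u)+t\sum x_i(1-x_i)$$

over $(x^0+H)\cap[0,1]^N$. The Hessian of $F$ is $\Sigma-\Delta$, where

$$\Sigma=\int e^{\Lambda_u}\nabla\Lambda_u\nabla\Lambda_u^{\top}d\tau,\qquad\Delta=\operatorname{diag}\Big(2t+8\int e^{\Lambda_u}u_i^2\,d\tau\Big).$$

Since $|\partial_i\Lambda_u|\le2|u_i|$, we have $\Sigma_{ii}\le\Delta_{ii}/2$.

Restrict both matrices to $J=\{i;\ 0<x_i<1\}$. By minimality, $\Sigma-\Delta$ is nonnegative on a subspace of dimension at least $|J|-\ell$. So the positive semidefinite matrix $\Delta^{-1/2}\Sigma\Delta^{-1/2}$ has at least $|J|-\ell$ eigenvalues $\ge1$. Its trace is at most $|J|/2$, whence $|J|\le2\ell$.

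The inequality $F(x)\le F(x^0)$ gives the assertion up to an error $tN$. Let $t\to0$. The feasible points with at most $2\ell$ fractional coordinates form a compact set, so a limit point has the required properties. □

**Proof of Theorem 2.5:** Let $|\nu|=1$ and $P=P_\nu$. Define $\pi$ and $\mathcal E_1$ from the $\varepsilon$-cover as before. Let $v_1,\dots,v_n$ be the centres of the $\eta$-cover, and let $\mathcal E$ be spanned by $\mathcal E_1$ and the $v_j$. Among

$$\psi_z-\psi_z\circ\pi,\quad\psi_z-v_1,\ \dots,\ \psi_z-v_n$$

let $h_z$ be the first function of least $L^2(P)$-norm, and call this norm $r(z)$. Then $h_z(\vartheta)$ is jointly measurable, $|h_z|\le1$, $\psi_z-h_z\in\mathcal E$ and $r\le\eta$. By (8) with $P$ in place of $Q$, also $\|r\|_2\le\varepsilon$.

By the strong law of large numbers and Fubini's theorem there is a sequence $(\vartheta_i)$ such that, with $s_i=s(\vartheta_i)$ and for $\mu$-almost all $z$,

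$$f_N(z):=\frac1N\sum_{i\le N}s_i\psi_z(\vartheta_i)\to f(z),\qquad r_N(z)^2:=\frac1N\sum_{i\le N}h_z(\vartheta_i)^2\to r(z)^2 .$$

Put $M=K/2$ and $\lambda=\min\{\frac14,\ \eta^{-1}\sqrt{q/M}\}$. For $N\ge M$ apply Lemma 2.6 with $x_i^0=M/N$ and

$$H=\Big\{w;\ \sum w_i=0,\ \ \sum w_is_ie(\vartheta_i)=0\text{ for all }e\in\mathcal E\Big\}.$$

Take for $\tau$ the law of $\pm\lambda(s_ih_z(\vartheta_i))_{i\le N}$, where $z$ has law $\mu$ and the sign is independent and symmetric.

The net $g=M^{-1}\sum x_is_i\varphi_{\vartheta_i}$ has $\sum|\beta_i|=1$ and at most $M+2(2n+1)\le K$ components. The function $Y=M(g-f_N)$ satisfies $Y(z)=\sum(x_i-x_i^0)s_ih_z(\vartheta_i)$. Since $\lambda^2Mr^2\le q$, bounded convergence and $e^t-1\le te^t$ give, for large $N$,

$$\int(\cosh\lambda Y-1)\,d\mu\le\int\big(e^{4\lambda^2Mr_N^2}-1\big)d\mu\le5e^{4q}\lambda^2M\varepsilon^2 .$$

If $2\le2j\le q\le2j+2$, then

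$$|t|^q\le\max(t^{2j},t^{2j+2})\le(2j+2)!\,(\cosh t-1)\le(Cq)^q(\cosh t-1).$$

Consequently

$$\|g-f_N\|_q\le\frac{Cq}{\lambda M}(\lambda^2M\varepsilon^2)^{1/q}\le\frac{Cq}{\sqrt M}\,\varepsilon^{2/q}\Big(\frac\eta{\sqrt q}+\frac4{\sqrt M}\Big)^{1-2/q}.$$

As $q^{1/q}\le2$ and $\|f-f_N\|_q\to0$, (10) follows.

Suppose that $\mathcal G$ is $P$-Donsker. Sudakov's theorem for bounded uniformly continuous Gaussian processes (Ledoux and Talagrand (1991, Corollary 3.19)) gives $t^2\log N(t,\mathcal G,L^2(P))\to0$ as $t\to0$. Here the passage from the variance metric to $L^2(P)$ costs only a factor $O(1/t)$ in the covering number. For $n=\lfloor K/12\rfloor$ we may therefore use $\eta=o(L_K^{-1/2})$ and $\varepsilon=(A/n)^{1/V}$ in (10). □

We turn to lower bounds. They impose no restriction on the coefficients of the nets.

**Theorem 2.7** *For every $D>1$ there are $\kappa$ and $\mu$ satisfying conditions 1 and 2 with the following properties.*

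*a) For every $K$ there is $f$ with $|\nu|=1$ such that*

$$\inf_{g\in\mathcal Z_K}\|f-g\|_q\ge c\,R_q(K)\qquad\text{for all }1\le q\le\infty.$$

*b) For every positive sequence $\omega_K\to0$ there is one $f$ as in (2) for which this infimum is not $O(\omega_KR_q(K))$, for any $q$.*

*Moreover, the order in $K$ is optimal in (5) for every $V$, and in (6) whenever $V<W$.*

**Proof:** *Step 1: the blocks.* Let $j\ge1$ and $n=2^j$. We construct a symmetric random vector $X_j$ with values in a set $S_j\subset\{\pm1\}^n$, $|S_j|\le C2^{13j}$, such that

$$\|b+\langle v,X_j\rangle\|_{L^q}\ge c\sqrt{\min(q,j)/n}\tag{11}$$

for all $1\le q\le\infty$, all $b\in\mathbb R$ and all $v\in\mathbb R^n$ having at least $n/2$ coordinates equal to $1/n$.

Let $\sigma$ be uniform on $\{\pm1\}^n$ and $p=\lfloor\min(q,j)\rfloor\le n/2$. Among the distinguished coordinates of $v$ choose $p$ disjoint groups, each of size at least $n/(4p)$. By the Paley–Zygmund inequality, the sum of the $\sigma_i$ over one group is at least $\frac14\sqrt{n/p}$ with probability at least $3/32$. The other coordinates contribute a nonnegative amount to $\langle v,\sigma\rangle$ with probability at least $1/2$. Hence

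$$\Pr\Big(\langle v,\sigma\rangle\ge\tfrac14\sqrt{p/n}\Big)\ge\tfrac12(3/32)^p\ge2\cdot2^{-6p}.$$

Half-spaces in $\mathbb R^n$ have VC dimension $n+1$. So for every $N$ some sample of $N$ values of $\sigma$ reproduces the probabilities of all half-spaces up to $C\sqrt{n/N}$. Take $N$ of order $2^{13j}$, so that this error is at most $2^{-6j}$. Let $X_j$ be a uniformly chosen sample point multiplied by an independent random sign. Then $\langle v,X_j\rangle\ge\frac14\sqrt{p/n}$ with probability at least $2^{-6p}$. By symmetry the same holds for $|b+\langle v,X_j\rangle|$. Since $p\le q$, (11) follows.

*Step 2: the kernel.* Let $\Theta$ be the union of the sets $\Theta_j=\{2^j,\dots,2^{j+1}-1\}$, $j\ge1$, and regard the elements of $S_j$ as functions on $\Theta_j$. Let $U=\mathbb N_0\times\prod_jS_j$, identified with a Borel subset of $\mathbb R$. Let $\mu$ be the law of $(l,X_1,X_2,\dots)$, with independent components and

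$$\Pr(l=j)=m_j:=c_1\,j\,2^{-2j/V}\quad(j\ge1).$$

Here $c_1>0$ is so small that $\Pr(l=0)\ge1/2$. For $\vartheta\in\Theta_j$ put

$$\kappa((l,x),\vartheta)=\tfrac12+\tfrac12\alpha_{lj}\,x_j(\vartheta),\qquad\alpha_{0j}=2^{-j/V},\quad\alpha_{jj}=j^{-1/2},\tag{12}$$

and $\alpha_{lj}=0$ otherwise. Then $\|\varphi_\vartheta-\frac12\|_2\le C2^{-j/V}$ for $\vartheta\in\Theta_j$. The blocks with $j<J$ contain fewer than $2^J$ parameters, so condition 1 holds.

To check condition 2, let $\mathbb G_N$ be the empirical process of an arbitrary $P$, and put $Z_j=\max_{x\in S_j}|\mathbb G_N(x1_{\Theta_j})|$. Symmetrization and the subgaussian maximal inequality give

$$EZ_j^2\le C\log(2|S_j|)\,P(\Theta_j)\le Cj\,P(\Theta_j).$$

Split $\psi_z-\frac12$ into its parts on the blocks $j<J$ and $j\ge J$. The first parts form a finite class. The supremum of $|\mathbb G_N|$ over the second parts is at most

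$$\sum_{j\ge J}2^{-j/V}Z_j+\Big(\sum_{j\ge J}Z_j^2/j\Big)^{1/2}.$$

The expectation of this quantity tends to zero as $J\to\infty$, uniformly in $N$. Thus $\mathbb G_N$ is asymptotically tight, and $\mathcal G$ is $P$-Donsker.

*Step 3: the error.* Choose $j$ with $2K\le n=2^j<4K$, and let $\nu=\nu_j$ be the uniform distribution on $\Theta_j$. For $g\in\mathcal Z_K$ we have

$$(f-g)(l,x)=b+\tfrac12\sum_i\alpha_{li}\langle v_i,x_i\rangle$$

with a constant $b$ and vectors $v_i$, and at least $n/2$ coordinates of $v_j$ equal $1/n$. Condition on $l$ and on all $X_i$ with $i\ne j$, and apply (11). The event $l=0$ gives $\|f-g\|_1\ge cn^{-1/2-1/V}$, which settles $q\le2$. For $q\ge2$ the event $l=j$ gives

$$\|f-g\|_q\ge c\,m_j^{1/q}\alpha_{jj}\sqrt{\min(q,j)/n}\ge c\,n^{-\frac12-\frac2{qV}}\min\{1,q/j\}^{\frac12-\frac1q}.$$

Since $j$ is comparable to $L_K$, this proves a).

For b) choose $j_1<j_2<\dots$ such that $K_i=2^{j_i-1}$ satisfies $\omega_{K_i}\le4^{-i}$, and take $\nu=\sum_i2^{-i}\nu_{j_i}$. The same argument bounds the error at $K_i$ from below by $c2^{-i}R_q(K_i)$.

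*Step 4: the rates (5) and (6).* Restrict $U$ to $l=0$. Then $\|\varphi_\vartheta-\frac12\|_\infty\le2^{-j/V}$ on $\Theta_j$, so condition 1′ holds. The error is still at least $cK^{-1/2-1/V}$.

For (6) let $X_j$ be uniform on the rows of a Hadamard matrix of order $2^j$ and their negatives. Omit $l=0$, put $\alpha_{jj}=2^{-j/W}$, and take $m_j$ proportional to $2^{-2j(1/V-1/W)}$. Condition 1 holds as before. There are at most $2^{J+1}$ functions $\psi_z$ with $l<J$, and all others lie within $2^{-J/W}$ of each other in the sup-norm. So condition 2′ holds. Orthogonality gives $\|b+\langle v,X_j\rangle\|_{L^2}\ge(2n)^{-1/2}$ in place of (11). For $q\ge2$ the error is therefore at least $c\,m_j^{1/q}\alpha_{jj}n^{-1/2}$, which is the order in (6). □

**Remark 2.8**

a) The logarithmic gain is due to condition 2. With $\alpha_{jj}=1$ and $m_j=c_12^{-2j/V}$ in (12), condition 1 still holds, and the error for $q\ge2$ is at least $cK^{-1/2-2/(qV)}$.

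b) For each finite $q$, the bounds (4)–(6) hold with $M$ in place of $|\nu|$ for every $f$ in the $L^2(\mu)$-closure of the finite nets with $\sum|\beta_i|\le M$. Indeed, these nets are uniformly bounded, so their closures in $L^2(\mu)$ and $L^q(\mu)$ agree.

## 3 Examples

We verify condition 2′ for the three types of nets considered by Döhler and Rüschendorf. Their $L^q$-exponents, for $q<\infty$, exceed $1/2$ by $1/(q^*(d+2))$, $1/(q^*(d+3))$ and $1/(3q^*d)$, respectively. In all three cases $U\subset\mathbb R^d$ may be unbounded and $\vartheta=(\gamma,\delta)$ ranges over $\mathbb R^d\times\mathbb R$.

The first two examples are close to known results. For the Heaviside function, Theorem 3.1 is due to Ma, Siegel, and Xu (2022). The wavelet example needs an additional covering argument.

### 3.1 Neural nets

Consider $\kappa(z,\vartheta)=\Psi(\gamma\cdot z+\delta)$, where $\Psi:\mathbb R\to[0,1]$ has finite total variation $B$.

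**Theorem 3.1** *For $f$ as in (2) and $K\in\mathbb N$ there is $f_K\in\mathcal Z_K$ with $\sum|\beta_i|\le|\nu|$ and*

$$\|f-f_K\|_\infty\le C|\nu|\,K^{-\frac12-\frac1{2d}}.\tag{13}$$

**Proof:** Let $\tilde\Psi(s)$ be the variation of $\Psi$ on $(-\infty,s]$, and put

$$S_z=\{(\gamma,\delta,u)\in\Theta\times[0,B];\ \tilde\Psi(\gamma\cdot z+\delta)>u\}.$$

Since $|\Psi(s)-\Psi(s')|^2\le|\tilde\Psi(s)-\tilde\Psi(s')|$, we have

$$\|\psi_z-\psi_{z'}\|_{L^2(Q)}^2\le(Q\otimes\mathrm{Leb})(S_z\triangle S_{z'}).$$

As $\tilde\Psi$ is monotone, membership of a fixed point in $S_z$ is determined by the sign of an affine function of $z$. So the sets $S_z$ cut out $O(m^d)$ subsets of any $m$ points. By the packing lemma (Haussler (1995); Matoušek (1999, Lemma 5.14)), such a system contains only $O(\varepsilon^{-d})$ sets whose pairwise symmetric differences have probability at least $\varepsilon$, uniformly in the probability measure. Thus condition 2′ holds with $W=2d$, and Theorem 2.2 b) applies. □

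### 3.2 Radial basis function nets

Consider $\kappa(z,\vartheta)=\varrho(\|\delta(z-\gamma)\|)$, with the Euclidean norm and a monotone function $\varrho:\mathbb R^+\to[0,1]$.

**Theorem 3.2** *The conclusion of Theorem 3.1 holds for these nets.*

**Proof:** Use the sets $S_z=\{(\vartheta,u)\in\Theta\times[0,1];\ \kappa(z,\vartheta)>u\}$. Membership of a fixed point is determined by the sign of a polynomial of degree at most 2 in $z$. Any $m$ such polynomials have $O(m^d)$ sign patterns (Matoušek (2002, Theorem 6.2.1)). The preceding argument again gives $W=2d$. □

### 3.3 Wavelet nets

Consider $\kappa(z,\vartheta)=\Psi(\delta(z-\gamma))$, where $\Psi:\mathbb R^d\to[0,1]$ is a compactly supported Lipschitz function. Put $W=\max(d,2)$.

**Theorem 3.3** *For $f$ as in (2) and $K\in\mathbb N$ there is $f_K\in\mathcal Z_K$ with $\sum|\beta_i|\le|\nu|$ and*

$$\|f-f_K\|_\infty\le C|\nu|\,K^{-\frac12-\frac1W}.\tag{14}$$

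*For every $d$ there is a $\Psi$ for which this statement fails with any larger exponent. This remains so if the error is measured in $L^2([0,1]^d)$ and $\sum|\beta_i|/|\nu|$ may grow polynomially in $K$.*

**Proof:** *Upper bound.* We verify condition 2′ by a partition into dyadic cubes and rings, a device from Cohen, DeVore, Petrushev, and Xu (1999). Dyadic cubes are half-open, and $\ell(I)$ is the side length of $I$. Fix a finitely supported $Q$ and $0<t\le1$.

For $\delta=0$ the function $\varphi_\vartheta$ is constant. For $\delta\ne0$, assign to $\vartheta$ at most $2^d$ dyadic cubes of equal side, comparable to $1/|\delta|$, which cover the support of $\varphi_\vartheta$. Let $w(I)$ be the $Q$-mass of the parameters to which $I$ is assigned. Then $\sum_Iw(I)\le2^d$, and the Lipschitz property gives

$$\|\psi_z-\psi_{z'}\|_{L^2(Q)}^2\le C\sum_{I\cap\{z,z'\}\ne\emptyset}w(I)\min\Big\{1,\frac{|z-z'|_\infty^2}{\ell(I)^2}\Big\}.\tag{15}$$

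We shall cover $\mathbb R^d$ by $O(t^{-W})$ sets, on each of which the sum in (15) is $O(t^2)$.

For a dyadic cube $J$ put

$$a(J)=\sum_{I\supseteq J}w(I)\frac{\ell(J)^2}{\ell(I)^2},\qquad b(J)=\sum_{I\subseteq J}w(I).$$

Call $J$ heavy if $a(J)+b(J)>t^2$. Let $\mathcal J$ be a family of disjoint dyadic cubes. Since $W\ge d$, comparison of volumes gives $\sum_{J\in\mathcal J,\,J\subseteq I}(\ell(J)/\ell(I))^W\le1$ for every $I$. Since $W/2\ge1$, Minkowski's inequality shows that $a$ has norm at most $2^d$ in $\ell^{W/2}(\mathcal J)$. The same holds for $b$, because $\sum_{\mathcal J}b(J)\le2^d$. Hence $\mathcal J$ contains $O(t^{-W})$ heavy cubes.

Choose one dyadic root cube in each orthant, so large that the roots contain all $I$ with $w(I)>0$. On the complement of the roots the sum in (15) vanishes, and we use this complement as one covering set. Let $\mathcal T$ consist of the roots and all their dyadic subcubes which contain a heavy cube. Sufficiently small cubes are not heavy, so $\mathcal T$ is a finite forest. Its leaves, other than roots, are heavy and disjoint. Therefore $O(t^{-W})$ nodes have either no child or several children in $\mathcal T$. The remaining nodes form $O(t^{-W})$ chains.

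Call a cube an exit cube if it is not in $\mathcal T$ but its parent is. The exit cubes partition the roots and are not heavy. If $z,z'$ lie in the same exit cube $J$, the sum in (15) is at most $a(J)+b(J)\le t^2$. We use as covering sets the $O(t^{-W})$ exit cubes whose parent is not on a chain.

A node $J$ on a chain has an exit child $J'$, so $w(J)\le a(J)\le4a(J')\le4t^2$. Cut each chain into consecutive pieces, ending a piece as soon as its total $w$-weight exceeds $t^2$. Each piece has weight at most $5t^2$, and there are $O(t^{-W}+t^{-2})=O(t^{-W})$ pieces. For each piece we use the union of the exit children of its nodes as a covering set.

Let $z,z'$ lie in such a set, and let $J_0$ be the largest cube of the piece. A dyadic cube containing $z$ either contains $J_0$, or belongs to the piece, or lies in the exit cube of $z$. These three kinds contribute at most $4t^2$, $5t^2$ and $t^2$ to the sum in (15). The same holds for $z'$. This proves condition 2′, and (14) follows from Theorem 2.2 b).

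*Optimality.* Let $\mu$ be Lebesgue measure on $U=[0,1]^d$. We choose $\Psi$ so that, for every $n=2^{jd}$, the functions (2) with $|\nu|\le1$ contain the $L^2$-ball of radius

$$\tau_n=c\,j^{-2}n^{-\frac12-\frac1W}$$

in a subspace of dimension at least $n$.

For $d=1$ any nonzero $\Psi$ will do. Take $n$ basis functions with disjoint supports in $[0,1]$ and norm $cn^{-1/2}$, and coefficient vectors of Euclidean norm at most $n^{-1/2}$.

For $d\ge2$ let $p_j(u)=\sum_{k=2^j}^{2^{j+1}-1}\pm e^{2\pi iku}$ carry the Rudin–Shapiro signs, so that $|p_j|\le2^{(j+1)/2}$. Put

$$\Psi_0(z)=\frac12+c\sum_{j\ge1}j^{-2}\,2^{-j-jd/2}\operatorname{Re}\prod_{i=1}^dp_j(z_i).$$

For small $c$ this periodic function takes values in $[0,1]$. It is Lipschitz by Bernstein's inequality. Let $\Psi$ be its product with a $[0,1]$-valued Lipschitz cutoff equal to 1 on $[-1,1]^d$. For $\delta=1$ and $d\nu=v(\gamma)\,d\gamma$ on $[0,1]^d$, the function $f$ is the periodic convolution $\Psi_0*v$, and $|\nu|\le\|v\|_2$. On the $2n$ frequencies $\pm\{2^j,\dots,2^{j+1}-1\}^d$ all Fourier coefficients of $\Psi_0$ have modulus $\frac c2j^{-2}n^{-1/2-1/d}$. This gives the ball.

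Covering this ball with radius $\tau_n/2$ requires at least $2^n$ balls. Suppose that a larger exponent were valid. Then for some $\epsilon>0$ and all large $n$, nets with $K\le n^{1-\epsilon}$ components and polynomially bounded coefficients would approximate every element of the ball within $\tau_n/4$. The class $\mathcal F_0$ has polynomial covering numbers in $L^2(\mu)$ (Döhler and Rüschendorf (2000, proof of Theorem 3.6)). Discretizing basis functions and coefficients therefore covers these nets by $\exp(O(K\log n))$ balls of radius $\tau_n/4$. For large $n$ this is less than $2^n$, a contradiction. □
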